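# A Short Moment Proof of the Superpolynomial Covering Bound for PQC-induced Function Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Covering numbers measure how many hypotheses a brute-force learner has to try. Santolla [San26] showed that a one-qubit parameterized quantum circuit (PQC) of depth $O(\log n)$ and constant frequency width can induce a class with $L^2$-covering number $\Omega(n^{c\log\log n})$, refuting a conjecture of Barthe et al. [BRGD25].

We give a simpler, self-contained proof. Every function in the class must correlate with some centre of a cover, and a single moment computation shows that each centre correlates with very few of them. The only estimate behind this computation is that $2p$ random signs sum to zero with probability at most $1/\sqrt p$. We need no distance formula, no volume of a Euclidean ball and no Stirling approximation. The resulting bound is explicit and holds for every radius $\varepsilon<1/\sqrt2$, which is the optimal threshold for this class.

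## Contents

1. Introduction
2. Preliminaries
3. A One-Qubit Circuit for the Signed-Probe Family
4. A Moment Bound for the Signed-Probe Family
5. Proof of the Main Theorem
6. Conclusion

## 1 Introduction

### 1.1 Background

In Probably Approximately Correct learning [Val84], a learner sees labelled examples of an unknown function from a known *concept class*. If a short list of hypotheses approximates every function in the class, the learner can simply test each of them. The length of the shortest such list is the *covering number* of the class.

A PQC defines a concept class, with one function for each setting of its trainable parameters. Barthe et al. [BRGD25] gave an efficient quantum learner for circuits with $\log n$ parameters, each used a bounded number of times. Whether a list of polynomial length could do the same job is a question about covering numbers.

### 1.2 Known Bounds for PQC-induced Concept Classes

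At fixed accuracy, these classes have covers of size $n^{O(\log\log n)}$ [CHC⁺22, BRGD25]. Barthe et al. conjectured that polynomial size suffices [BRGD25, Section VII A]. Santolla [San26] disproved this with his *signed-probe family*. We reprove his theorem in the following explicit form. Logarithms are to base 2.

**Theorem 1** (Covering Number Lower Bound). *Let $n\ge2$, $p=\lceil\log n\rceil$ and $\mathcal X=\{\pm1\}^n\times\{0,1\}$. There is a one-qubit PQC with $p$ parameters, depth at most $3p+1$ and frequency width $1$ whose concept class, for the fixed observable $O=X$, satisfies*

$$\mathcal N\big(\mathcal C^{\rm PQC}_{n,\log,O},L^2(\mathcal X),\varepsilon\big)\ \ge\ \big(\eta^2\sqrt p\,\big)^p,\qquad \eta:=\frac{1-2\varepsilon^2}{4},$$

*for every $0<\varepsilon<1/\sqrt2$. In particular, for each such fixed $\varepsilon$ and each $0<c<1/2$, the covering number is $\Omega(n^{c\log\log n})$.*

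The only earlier proof we know is Santolla's. After bringing the circuit into a normal form and relabelling its inputs, it has four steps:

1. Derive an exact product formula for the distance between two concepts.
2. Bound this product by a Gaussian, with a constant obtained by compactness.
3. Convert a cover of the class into a Euclidean cover of a small cube of parameters.
4. Apply the volumetric covering bound, the formula for the volume of a ball, and Stirling's formula.

We use none of these steps. We never compare two concepts with each other, and we put no metric on the parameters. Instead we take the correlation of a concept with a centre of the cover, raise it to the power $2p$, and integrate over the parameters.

The family of functions and the growth rate of the bound are Santolla's. The technique is classical. Expanding an even moment and discarding bounded coefficients is the argument behind the majorant inequality of Hardy and Littlewood [HL35] (see also [GR04]). High powers of inner products are familiar from Welch's bounds [Wel74]. Our contribution is the observation that this one computation gives the whole covering bound. No cited result is used in the proof.

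Section 2 fixes notation, and Section 3 describes the circuit. Section 4 proves the moment bound, from which Section 5 deduces Theorem 1.

## 2 Preliminaries

### 2.1 Covering Numbers

The set $\mathcal X$ carries the uniform distribution. For real functions on $\mathcal X$ we write $\langle f,g\rangle=\mathbf E[fg]$ and $\|f\|^2=\langle f,f\rangle$.

**Definition 2** (Covering Number). *An $\varepsilon$-cover of a class $\mathcal F$ is a list of functions $g_1,\dots,g_N:\mathcal X\to\mathbb R$, called centres, such that every $f\in\mathcal F$ satisfies $\|f-g_k\|<\varepsilon$ for some $k$. The least possible $N$ is denoted by $\mathcal N(\mathcal F,L^2(\mathcal X),\varepsilon)$.*

The centres need not belong to $\mathcal F$.

### 2.2 Circuits and Their Concept Classes

We need only

$$X=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad R_Z(\phi)=\begin{pmatrix}e^{-i\phi/2}&0\\0&e^{i\phi/2}\end{pmatrix},\qquad |+\rangle=\frac1{\sqrt2}\begin{pmatrix}1\\1\end{pmatrix}.$$

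**Definition 3** (PQC-induced Concept Class). *Let $U_\alpha(x)$ be a circuit with input $x\in\mathcal X$ and parameters $\alpha\in[0,1]^p$. For a fixed initial state $|\psi_0\rangle$ and observable $O$, the class $\mathcal C^{\rm PQC}_{n,\log,O}$ consists of the functions*

$$f_\alpha(x)=\langle\psi_0|U_\alpha(x)^\dagger\,O\,U_\alpha(x)|\psi_0\rangle,\qquad\alpha\in[0,1]^p.$$

By the *frequency width* we mean the least $L$ such that, for every $x$, the map $\alpha\mapsto f_\alpha(x)$ is a linear combination of the functions $e^{i\pi\ell\cdot\alpha}$ with $\ell\in\{-L,\dots,L\}^p$.

## 3 A One-Qubit Circuit for the Signed-Probe Family

For an input $(s,b)\in\mathcal X$, put $q_j=(1-s_j)/2\in\{0,1\}$ and $s\cdot\alpha=\sum_{j=1}^p s_j\alpha_j$. Only the first $p$ signs are read. Take $|\psi_0\rangle=|+\rangle$, $O=X$ and

$$U_\alpha(s,b)=R_Z\Big(\frac{\pi b}2\Big)\prod_{j=1}^p\big(X^{q_j}R_Z(\pi\alpha_j)X^{q_j}\big).$$

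This circuit has at most $3p+1$ gates and uses each parameter once.

Conjugation by $X$ swaps the diagonal entries of $R_Z$, so the $j$-th factor equals $R_Z(\pi s_j\alpha_j)$. Hence $U_\alpha(s,b)=R_Z(\pi b/2+\pi s\cdot\alpha)$. Since $\langle+|R_Z(\phi)^\dagger XR_Z(\phi)|+\rangle=\cos\phi$, the induced functions are

$$f_\alpha(s,b)=\cos\Big(\frac{\pi b}2+\pi s\cdot\alpha\Big)=\operatorname{Re}\big(i^b e^{i\pi s\cdot\alpha}\big).\tag{1}$$

This is the signed-probe family of [San26], and it has frequency width $1$. Because $f_\alpha(s,0)^2+f_\alpha(s,1)^2=1$, we also have

$$\|f_\alpha\|^2=\tfrac12\qquad\text{for all }\alpha.\tag{2}$$

## 4 A Moment Bound for the Signed-Probe Family

**Lemma 4** (Moment Bound). *Every $g:\mathcal X\to[-1,1]$ satisfies*

$$\int_{[0,1]^p}\langle f_\alpha,g\rangle^{2p}\,d\alpha\ \le\ p^{-p/2}.$$

*Proof.* By (1), $\langle f_\alpha,g\rangle$ is the real part of

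$$G(\alpha)=\mathbf E\big[i^b g(s,b)\,e^{i\pi s\cdot\alpha}\big].$$

Write each of the $2p$ factors of $|G|^{2p}=G^p\,\overline G^{\,p}$ as an expectation over its own independent uniform input $(s^k,b^k)$. This gives

$$|G(\alpha)|^{2p}=\mathbf E\big[W e^{i\pi S\cdot\alpha}\big],\qquad S_j=\sum_{k=1}^{p}s^k_j-\sum_{k=p+1}^{2p}s^k_j\quad(1\le j\le p).$$

Here $W$ is the product of the $2p$ numbers $i^{b^k}g(s^k,b^k)$, the last $p$ of them conjugated. Thus $|W|\le1$, and $W$ does not depend on $\alpha$.

The coordinates $S_1,\dots,S_p$ are independent, and each is a sum of $2p$ independent uniform signs. In particular $S_j$ is even, so $\int_0^1e^{i\pi S_jt}\,dt$ equals $1$ if $S_j=0$ and $0$ otherwise. Therefore

$$\int_{[0,1]^p}|G(\alpha)|^{2p}\,d\alpha=\mathbf E\big[W\,\mathbf 1_{S=0}\big]\le\Pr[S=0]=\Pr[S_1=0]^p.$$

Finally, $2k\ge\sqrt{(2k-1)(2k+1)}$ gives the familiar telescoping estimate

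$$\Pr[S_1=0]=\frac1{4^p}\binom{2p}p=\prod_{k=1}^p\frac{2k-1}{2k}\le\prod_{k=1}^p\sqrt{\frac{2k-1}{2k+1}}=\frac1{\sqrt{2p+1}}\le\frac1{\sqrt p}.\qquad\square$$

## 5 Proof of the Main Theorem

*Proof of Theorem 1.* Let $g_1,\dots,g_N$ be an $\varepsilon$-cover of the family (1). Truncating a centre to $[-1,1]$ cannot increase its distance to any $f_\alpha$, so we may assume that $|g_k|\le1$ for all $k$.

For each $\alpha$, some centre $g_k$ satisfies, by (2),

$$\varepsilon^2>\|f_\alpha-g_k\|^2\ge\tfrac12-2\langle f_\alpha,g_k\rangle.$$

This says that $\langle f_\alpha,g_k\rangle>\eta>0$. Consequently,

$$\eta^{2p}\le\sum_{k=1}^N\langle f_\alpha,g_k\rangle^{2p}\qquad\text{for all }\alpha\in[0,1]^p.\tag{3}$$

Integrating (3) and applying Lemma 4 gives $\eta^{2p}\le Np^{-p/2}$, that is, $N\ge(\eta^2\sqrt p)^p$.

For fixed $\varepsilon$ and $c<1/2$, and all sufficiently large $n$, it follows that

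$$N\ge\big(\eta^2\sqrt{\log n}\,\big)^{\log n}=n^{\frac12\log\log n-2\log(1/\eta)}\ge n^{c\log\log n}.\qquad\square$$

The following two remarks are not needed for the theorem.

**Remark 5** (Smaller Parameter Cubes). Suppose that only the functions with $\alpha\in[0,A]^p$ are covered, where $0<A\le1$. Then (3) holds on that cube, and integrating over it gives $N\ge(A\eta^2\sqrt p)^p$. This also recovers the bound for the restricted family in [San26, Theorem 11].

**Remark 6** (Sharpness). Neither of the constants $1/\sqrt2$ and $1/2$ in Theorem 1 can be increased for this family. By (2), the zero function alone is a cover once $\varepsilon>1/\sqrt2$. For the exponent, the cosine is $1$-Lipschitz, so

$$\|f_\alpha-f_\beta\|^2\le\pi^2\,\mathbf E\big[(s\cdot(\alpha-\beta))^2\big]=\pi^2\sum_{j=1}^p(\alpha_j-\beta_j)^2.$$

Cut each axis of $[0,1]^p$ into $m=\lceil2\sqrt p/\varepsilon\rceil$ equal intervals. The midpoints of the resulting cells approximate every concept to within $\pi\varepsilon/4<\varepsilon$. They therefore give an $\varepsilon$-cover of size $m^p=n^{\frac12\log\log n+O_\varepsilon(1)}$.

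## 6 Conclusion

We derived Santolla's lower bound from one moment of the correlation between a concept and a bounded function. The proof also shows where the $\log\log n$ in the exponent comes from. Taking the $2p$-th power costs only the constant factor $\eta^2$ per parameter. In return, each parameter gains a factor $\sqrt p$, because its own random walk of length $2p$ must end at zero.

Remark 6 determines the leading term of the exponent for the uniform input distribution. A natural next step is to characterize the input distributions under which the same circuit has covers of polynomial size.
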